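\documentclass{article}
\usepackage{amsmath, amssymb, latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\def\bR{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\E{{\rm E}}
\def\tr{{\rm tr}}
\def\lmin{\lambda_{\min}}
\def\lmax{\lambda_{\max}}

\begin{document}

\title{Strong consistency for estimating equations with stochastic covariates under a minimal eigenvalue condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove that martingale estimating equations, GEEs in particular, have strongly consistent roots as soon as the smallest eigenvalue of the information matrix diverges, provided that this matrix is comparable to a nonrandom one and that the covariates satisfy a moment condition. The covariates may depend on past responses, and the largest eigenvalue is unrestricted. We find exactly how many moments are needed; the answer depends on the dimension of the parameter.
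\end{abstract}

\section{Motivation}

Generalized estimating equations (GEEs) were proposed by Liang and Zeger (1986) for regression with clustered data. In transition models and sequential studies the covariates depend on earlier responses, so the information matrix $V_n$ is random. We ask how fast its smallest eigenvalue must grow for the estimator to converge almost surely.

For least squares with nonrandom covariates, $\lmin(V_n)\to\infty$ is enough (Lai, Robbins and Wei, 1979). This condition cannot be dropped, as the case of normal errors shows. Kaufmann (1987) and Dzhaparidze and Spreij (1993) gave the corresponding strong laws for martingales with nonrandom norming. For stochastic covariates, Lai and Wei (1982) required
\begin{equation}
\log\lmax(V_n)=o(\lmin(V_n)), \label{LW}
\end{equation}
and showed by an example that $o$ cannot be replaced by $O$. Chen, Hu and Ying (1999) studied both settings for generalized linear models with natural link. For general links, den Boer and Zwart (2014) assumed that $\lmin(V_n)$ grows like a power of $n$. Remark 3.1 of Jacob (2010) asserts that $\lmin(V_n)\to\infty$ suffices in all linear models with stochastic covariates, but with two or more parameters this conflicts with the example of Lai and Wei.

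For general martingale estimating functions, Dumitrescu and Schiopu-Kratina (2017), referred to below as DS, extended the results of Xie and Yang (2003) and Balan et al.\ (2010) to stochastic covariates; see also their sequel of 2020. The main result of DS, Theorem 5.3, requires the derivative of the estimating function to exceed a multiple of $\lmax(V_n)^{1/2+\delta}$ in every direction. For GEEs this becomes $\lmin(V_n)\ge c\,\lmax(V_n)^{1/2+\delta}$.

\section{Our contribution}

Our main result is Theorem \ref{main}. It gives the existence and strong consistency of roots under either of two hypotheses.

Under the first, $(S_1)$, the largest eigenvalue plays no role. We ask that $V_n$ stay within constant factors of a nonrandom matrix, and that the covariates have moments of an order $\kappa>2$ on the scale of that matrix. Their dependence on the past is otherwise arbitrary. Then $\lambda_n=\lmin(V_n)\to\infty$ suffices, and
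$$\|\widehat\beta_n-\beta_0\|=O\big(\lambda_n^{-1/2}(\log\lambda_n)^{\nu}\big)\quad\mbox{a.s., for any }\nu>1/2 .$$
To our knowledge this is new even for least squares. Examples \ref{arx} and \ref{binary} give standard models with feedback to which it applies although (\ref{LW}) fails.

The second hypothesis, $(S_2)$, covers designs without this regularity. It is weaker than the hypothesis of DS, so Theorem \ref{main} contains their Theorem 5.3. This part is an adaptation of the argument of Lai and Wei.

Theorem \ref{gee} specializes both parts to GEEs. The covariates may be unbounded. The working correlation may depend on the past, on $\beta$, and on a nuisance parameter estimated from the whole sample, and it need not converge.

Theorem \ref{sharp} shows that the moment conditions in $(S_1)$ are exact. Suppose that there are $p\ge2$ parameters and that the errors have bounded conditional moments of order $\alpha\ge2$. For $2<\kappa<\infty$, consistency holds throughout our class of models if and only if
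$$\alpha\ \ge\ \max\left\{\frac{2\kappa}{\kappa-2},\ \frac4\kappa\Big(\frac{\kappa}{\kappa-2}\Big)^{p-1}\right\}.$$
With bounded covariates the condition is simply $\alpha>2$. For $\kappa=\infty$ second moments are enough. For $\kappa=2$ consistency can fail even with normal errors.

The new tools are the system of bases in Lemma \ref{bases} and the expansion in chains used for Proposition \ref{slln}. The former starts from Gram--Schmidt residuals, as do Lai, Robbins and Wei (1979). Obtaining uniformity in the parameter from a martingale in a function space is an idea used by Lai (1994). We combine it with Kolmogorov's chaining and an inequality of Pinelis (1994).

\section{Model assumptions}

We work on a complete probability space with a filtration $(\cF_i)_{i\ge0}$, and write $\E_i=\E(\cdot\,|\cF_i)$. A sequence is predictable if its $i$-th term is $\cF_{i-1}$-measurable. The true parameter $\beta_0$ lies in an open set $\cT\subset\bR^p$, and $B_r$ is the closed ball of radius $r$ around $\beta_0$. We use Euclidean and spectral norms, and put $\|v\|_M=(v^TMv)^{1/2}$. Symmetric matrices are ordered in the usual way.

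Let $\Delta_i$ be predictable nonnegative definite $p\times p$ matrices, $V_n=\sum_{i\le n}\Delta_i$ and $\lambda_n=\lmin(V_n)$. Let $\eta_i\ge0$ be adapted, and fix $\alpha\in[2,\infty)$. We assume throughout that
\begin{equation}
\sup_i\E_{i-1}\eta_i^\alpha<\infty\quad\mbox{a.s.} \label{eta}
\end{equation}
The basic condition is

\medskip
$(I)$ \ $\lambda_n\to\infty$ a.s.
\medskip

The estimating functions ${\bf q}_n$ consist of a martingale part and a drift. Let $\Phi\subset\bR^d$ be a bounded set of nuisance parameters. Let $L_i\ge1$ be predictable and nondecreasing, with $B_{1/L_1}\subset\cT$.

\medskip
$(Q)$ \ On $B_{1/L_n}$ we have
$${\bf q}_n(\beta)=\sum_{i\le n}\xi_i(\beta,\phi_n(\beta))-J_n(\beta)(\beta-\beta_0),$$
where the random vector ${\bf q}_n(\beta)$ and the random matrix $J_n(\beta)$ are continuous in $\beta$, and $\phi_n(\beta)\in\Phi$ is arbitrary. For fixed $(\beta,\phi)$, the vector $\xi_i(\beta,\phi)$ is $\cF_i$-measurable, with $\E_{i-1}\xi_i(\beta,\phi)=0$ on $\{\beta\in B_{1/L_i}\}$. Almost surely, for all $v\in\bR^p$, $\beta,\beta'\in B_{1/L_i}$ and $\phi,\phi'\in\Phi$,
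\begin{align*}
|v^T\xi_i(\beta,\phi)|&\le\eta_i\|v\|_{\Delta_i},\\
|v^T[\xi_i(\beta,\phi)-\xi_i(\beta',\phi')]|&\le\eta_i\|v\|_{\Delta_i}\,(L_i\|\beta-\beta'\|+\|\phi-\phi'\|).
\end{align*}

\begin{remark}\label{always}
{\rm Condition $(Q)$ always holds in the setting of Theorem 5.3 of DS. There ${\bf q}_n=\sum_{i\le n}{\bf u}_i$ is continuously differentiable, with derivative $-\mathcal D_n$, and ${\bf q}_n(\beta_0)$ is a square integrable martingale with mean zero. Take $\xi_i={\bf u}_i(\beta_0)$, $\Delta_i=\E_{i-1}\xi_i\xi_i^T$, $L_i$ constant, and $J_n(\beta)=\int_0^1\mathcal D_n(\beta_0+t(\beta-\beta_0))\,dt$. With the Moore--Penrose inverse, $\eta_i^2=\xi_i^T\Delta_i^+\xi_i$ satisfies $\E_{i-1}\eta_i^2\le p$.}
\end{remark}

The regularity of the design is expressed by an exponent $\kappa\in[2,\infty]$.

\medskip
$(G)$ \ There are nonrandom nonnegative definite matrices $\Gamma_i$ such that, with $G_n=I+\sum_{i\le n}\Gamma_i$,

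\qquad (i) $\|v^T\Delta_iv\|_{L^{\kappa/2}}\le v^T\Gamma_iv$ for all $v$ and $i$;

\qquad (ii) for some random $c>0$, a.s.\ $cG_n\le V_n\le c^{-1}G_n$ for all large $n$.
\medskip

When $\Delta_i=x_ix_i^T$ and $\Gamma_i$ is a fixed multiple of $\E\Delta_i$, part (i) is the familiar equivalence of the $L^\kappa$ and $L^2$ norms of $v^Tx_i$. Put $\theta=1-2/\kappa$. We say that $(M)$ holds if one of the following does.

\medskip
$(M_1)$ \ $\alpha\theta\ge2$ and $\alpha\theta^{p-1}\ge2(1-\theta)$.

$(M_2)$ \ $\alpha>2$, $\kappa>2$, and $\|\Delta_n\|=O(\lambda_n^{1-\delta})$ a.s.\ for a constant $\delta\in(0,1]$.
\medskip

Finally, for $K\ge1$, let $\cJ_n(K)$ be the set of $p\times p$ matrices $J$, not necessarily symmetric, such that for all $v,w$
\begin{equation}
|v^TJw|\le K\sum_{i\le n}\|v\|_{\Delta_i}\|w\|_{\Delta_i},\qquad |v^TJv|\ge K^{-1}v^TV_nv. \label{classJ}
\end{equation}

\section{Martingales with Random Norming}

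We use two published results. The first is Theorem 4.1 of Pinelis (1994), together with his Proposition 2.1. If $d_i$ are martingale differences in $\ell^\rho$ and $\rho,u\in[2,\infty)$, then
\begin{equation}
\E\sup_n\Big\|\sum_{i\le n}d_i\Big\|^u\le C(u,\rho)\Big\{\E\Big(\sum_i\E_{i-1}\|d_i\|^2\Big)^{u/2}+\E\sup_i\|d_i\|^u\Big\}. \label{pinelis}
\end{equation}
The second is the theorem of Robbins and Siegmund (1971). If $U_n\ge0$ is adapted, $b_n\ge0$ is predictable and $\E_{n-1}U_n\le U_{n-1}+b_n$, then $U_n$ has a finite limit a.s.\ on $\{\sum b_n<\infty\}$.

We begin with a deterministic lemma. It provides nearly orthonormal bases for all the matrices $G_n$, chosen so that the vectors still to be used at time $n$ have bounded total length.

\begin{lemma}\label{bases}
Let $I=G_0\le G_1\le\cdots$ and $\lmin(G_n)\to\infty$. There are countably many nonzero vectors $w_a\in\bR^p$, times $T_a\in(0,\infty)$, and sets $A_n\subset\{a:T_a\ge n\}$ of $p$ indices, such that for all $n\ge0$:

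(a) the matrix $W_n$ with columns $w_a$, $a\in A_n$, satisfies $|\det(G_n^{1/2}W_n)|\ge2^{-p}$;

(b) $\sum_{a:T_a\ge n}\|w_a\|_{G_n}^\epsilon\le C(p,\epsilon)$ for every $\epsilon\in(0,1]$.
\end{lemma}

{\bf Proof.} Extend $G_n$ to real times $x\ge0$ by linear interpolation, and write $\|\cdot\|_x$ for $\|\cdot\|_{G_x}$. Let $U_k$ be the span of the unit vectors $e_1,\dots,e_k$, and
$$d_k(x)=\min\{\|f\|_x:\ f\in e_k+U_{k-1}\}.$$
Then $d_1(x)^2\cdots d_k(x)^2$ is the $k$-th leading principal minor of $G_x$. Each $d_k$ is continuous and nondecreasing, with $d_k(0)=1$ and $d_k(x)\to\infty$.

The indices are the pairs $a=(k,l)$, $1\le k\le p$, $l\ge1$, and we call $k$ the level of $a$. Let $T_{(k,l)}$ be the first time at which $d_k=2^l$. Let $l_k(x)$ be the least $l\ge1$ with $T_{(k,l)}\ge x$, and put $A_x=\{(k,l_k(x)):k\le p\}$. Note that $d_k(x)\ge2^{l_k(x)-1}$.

We shall choose $w_{(k,l)}\in2^{-l}e_k+U_{k-1}$. The Gram determinant, for $G_x$, of the first $k$ vectors indexed by $A_x$ is then
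\begin{equation}
\prod_{j\le k}\big(2^{-l_j(x)}d_j(x)\big)^2\ge4^{-k}, \label{gram}
\end{equation}
which gives (a).

Suppose that the vectors of level below $k$ have been chosen and satisfy (b) at all real times. For $k=1$ this is vacuous. By (b) and (\ref{gram}), each $f\in U_{k-1}$ is a combination of the vectors of level below $k$ indexed by $A_x$, with coefficients bounded by $C\|f\|_x$.

Put $x_l=T_{(k,l)}$, and let $f_l$ attain the minimum $d_k(x_l)=2^l$. Since $f_{l+1}-f_l\in U_{k-1}$ and $\|f_{l+1}-f_l\|_{x_l}\le3\cdot2^l$, we can write
$$f_{l+1}-f_l=\sum_ac_{la}w_a,\qquad|c_{la}|\le C2^l,$$
where $c_{la}=0$ unless $a\in A_{x_l}$ and $a$ has level below $k$. Define
$$2^hw_{(k,h)}=f_h-\sum_{1\le l<h}\ \sum_{a:T_a\ge x_h}c_{la}w_a .$$
Fix $x$ and let $s=l_k(x)$. For $h\ge s$, telescoping gives
$$2^hw_{(k,h)}=f_s-\sum_{1\le l<s}\ \sum_{a:T_a\ge x_h}c_{la}w_a+\sum_{s\le l<h}\ \sum_{a:T_a<x_h}c_{la}w_a .$$
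Every $a$ that occurs here has $T_a\ge x_s\ge x$, and hence $\|w_a\|_x\le C$. So the first two terms have $G_x$-norm at most $C2^s$.

For the third term, let $l(a)$ be the largest $l$ with $x_l\le T_a$. Then $\sum_l|c_{la}|\le C2^{l(a)}$, and $T_a<x_h$ means that $l(a)<h$. Therefore
$$\|w_{(k,h)}\|_x^\epsilon\le C2^{(s-h)\epsilon}+C\sum_{a:\,T_a\ge x_s,\ l(a)<h}2^{(l(a)-h)\epsilon}\|w_a\|_x^\epsilon ,$$
with $a$ of level below $k$. Summing over $h\ge s$ and using the induction hypothesis proves (b) for level $k$. $\Box$

\medskip
By (a) and (b), the matrices $G_n^{1/2}W_n$ and their inverses are bounded by a constant depending only on $p$.

Now fix $\rho\in[2,\infty)$. For each $l\ge1$, let $(\zeta_{il})_{i\ge1}$ be martingale differences in $\bR^p$, and put $S_{nl}=\sum_{i\le n}\zeta_{il}$. Suppose that
\begin{equation}
\big\|(v^T\zeta_{il})_{l\ge1}\big\|_{\ell^\rho}\le\eta_i\|v\|_{\Delta_i}\quad\mbox{for all }v\mbox{ and }i. \label{family}
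\end{equation}

\begin{prop}\label{slln}
Assume $(I)$ and (\ref{family}), and let $\nu>1/2$.

(a) Almost surely, $\sup_l\|V_n^{-1/2}S_{nl}\|=O([\log\lmax(V_n)]^\nu)$.

(b) If $(G)$ and $(M)$ hold, then almost surely, for every $K$,
$$\sup_l\sup_{J\in\cJ_n(K)}\|J^{-1}S_{nl}\|=O\big(\lambda_n^{-1/2}(\log\lambda_n)^\nu\big).$$
\end{prop}

{\bf Proof of (a).} By predictable stopping we may suppose, in deriving the bound below, that $\E_{i-1}\eta_i^2\le K$. For a sequence $x=(x_l)$ of vectors put
$$|x|_n=\Big(\sum_l\|(I+V_n)^{-1/2}x_l\|^\rho\Big)^{1/\rho}.$$
These norms are predictable and nonincreasing in $n$. Each is an $L^\rho$ norm, because $\|y\|^\rho$ is a constant multiple of $\E|\gamma^Ty|^\rho$ for a standard normal vector $\gamma$. Hence $t\mapsto|x+ty|_n^2$ has second derivative at most $2(\rho-1)|y|_n^2$ (Pinelis, 1994, proof of Proposition 2.1). Taylor's formula gives
$$\E_{n-1}|S_n|_n^2\le|S_{n-1}|_{n-1}^2+(\rho-1)\E_{n-1}|\zeta_n|_n^2 .$$
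Put $h_n=1+\log\det(I+V_n)$. By Minkowski's inequality and (\ref{family}),
$$|\zeta_n|_n^2\le\eta_n^2\,\tr[(I+V_n)^{-1}\Delta_n]\le\eta_n^2(h_n-h_{n-1}).$$
Since $\sum(h_n-h_{n-1})h_n^{-2\nu}<\infty$, the Robbins--Siegmund theorem shows that $|S_n|_n^2h_n^{-2\nu}$ is a.s.\ bounded. With $(I)$, this proves (a).

\medskip
{\bf Proof of (b).} By $(I)$ and $(G)$(ii), $\lmin(G_n)\to\infty$, and $\lmin(G_n)$ is a.s.\ of the same order as $\lambda_n$. Fix a constant $K$. Set $\zeta_{il}$, $\eta_i$ and $\Delta_i$ equal to zero from the first time at which one of the following fails:
\begin{equation}
\E_{i-1}\eta_i^\alpha\le K,\qquad V_i\le KG_i,\qquad\|\Delta_i\|\le K\lmin(G_i)^{1-\delta}. \label{local}
\end{equation}
The last inequality is included only in case $(M_2)$. This stopping is predictable. It preserves $(G)$(i) and (\ref{family}), and it makes (\ref{local}) hold for all $i$.

Let $\cJ_n'$ consist of the matrices that satisfy the first inequality in (\ref{classJ}) and $|v^TJv|\ge K^{-2}v^TG_nv$. For each $N\ge1$ we construct a random variable $R_N$ such that
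\begin{equation}
\sup_{n\ge N}\ \sup_l\ \sup_{J\in\cJ_n'}\|J^{-1}S_{nl}\|^2\le R_N,\qquad\E R_N\le C/\lmin(G_N). \label{maximal}
\end{equation}
Here and below, $C$ is nonrandom and does not depend on times or indices.

This will prove (b). Indeed, let $N_j$ be the first $N\ge1$ with $\lmin(G_N)\ge2^j$. Then $\sum_j2^jj^{-2\nu}R_{N_j}<\infty$ a.s., which gives the stated rate for $\cJ_n'$. Moreover, for almost every outcome and all large $K$, no stopping occurs and $\cJ_n(K)\subset\cJ_n'$ for large $n$.

\medskip
{\it Step 1: expansion in chains.} Take the vectors of Lemma \ref{bases}. For $i\le T_a$ put
$$D_a(i)=w_a^T\Delta_iw_a,\qquad\gamma_a(i)=w_a^T\Gamma_iw_a,\qquad\pi_i(a)=\|w_a\|_{G_i},$$
and let all three be zero for $i>T_a$. The lemma, (\ref{local}) and $(G)$(i) give
\begin{equation}
\sum_iD_a(i)\le C,\quad\sum_i\gamma_a(i)\le C,\quad\sum_b\pi_i(b)\le C,\quad\|D_a(i)\|_{L^{\kappa/2}}\le\gamma_a(i). \label{sums}
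\end{equation}
Let $J\in\cJ_n'$ and $M=W_n^TJW_n$. For $a,b\in A_n$, the Cauchy--Schwarz inequality gives
\begin{equation}
M_{ab}^2\le K^2\sum_{i\le n}D_a(i)\pi_i(b)\ \sum_{i\le n}\frac{D_b(i)}{\pi_i(b)}\le C\sum_{i\le n}D_a(i)\pi_i(b). \label{entry}
\end{equation}
For the last step, note that $\sum_{j\le i}D_b(j)\le K\pi_i(b)^2$, so the second sum is at most $2(K\sum_iD_b(i))^{1/2}$.

Also $|x^TMx|\ge K^{-2}\|G_n^{1/2}W_nx\|^2$, so $\|M^{-1}\|\le C$. By the Cayley--Hamilton theorem, applied to $M^{-1}$, we have $M^{-1}=\sum_{k=0}^{p-1}c_kM^k$ with $|c_k|\le C$. Since $J^{-1}=W_nM^{-1}W_n^T$,
\begin{equation}
\|J^{-1}S_{nl}\|^2\le C\sum_{k=0}^{p-1}\ \sum_{a_0,\dots,a_k\in A_n}\|w_{a_0}\|^2\Big(\prod_{j=1}^kM_{a_{j-1}a_j}^2\Big)(w_{a_k}^TS_{nl})^2 . \label{CH}
\end{equation}

A {\it chain} of length $|c|=k\le p-1$ is a sequence $c=(a_0,i_1,a_1,\dots,i_k,a_k)$ of indices $a_j$ and times $i_j\ge1$, with $T_{a_0}\ge N$. Put
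$$\omega(c)=\|w_{a_0}\|^2\prod_{j=1}^kD_{a_{j-1}}(i_j)\pi_{i_j}(a_j),\qquad a(c)=a_k,\qquad t(c)=\max(1,i_1,\dots,i_k).$$
The weight $\omega(c)$ is $\cF_{t(c)-1}$-measurable. By (\ref{entry}) and (\ref{CH}), for $n\ge N$,
\begin{equation}
\|J^{-1}S_{nl}\|^2\le C\sum_{c:\ t(c)\le n\le T_{a(c)}}\omega(c)\,(w_{a(c)}^TS_{nl})^2 . \label{chains}
\end{equation}
By (\ref{sums}) and Lemma \ref{bases}(b),
\begin{equation}
\sum_c\omega(c)\le C\sigma_N,\qquad\mbox{where }\ \sigma_N:=\sum_{a:T_a\ge N}\|w_a\|^2\le C/\lmin(G_N). \label{mass}
\end{equation}

{\it Step 2: averaging along a chain.} Let $1\le u<\infty$ and $u\theta^k\ge1$. We claim that, for arbitrary nonnegative random variables $F(c)$,
\begin{equation}
\E\sum_{|c|=k}\omega(c)F(c)\le C\sigma_N\sup_{|c|=k}\|F(c)\|_{L^u}. \label{average}
\end{equation}
Suppose that $u\theta\ge1$, $F_{ib}\ge0$ and $\|F_{ib}\|_{L^u}\le1$. The weights $D_a(i)\pi_i(b)$ have total mass at most $C$. Jensen's inequality, followed by H\"older's inequality with exponents $\kappa/2$ and $1/\theta$, gives
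$$\E\Big(\sum_{i,b}D_a(i)\pi_i(b)F_{ib}\Big)^{u\theta}\le C\sum_{i,b}\pi_i(b)\,\E[D_a(i)F_{ib}^{u\theta}]\le C\sum_{i,b}\pi_i(b)\gamma_a(i)\le C.$$
Thus summing over the last pair $(i_k,a_k)$ turns a bound in $L^u$ into a bound in $L^{u\theta}$. Doing this $k$ times, and then summing over $a_0$, proves (\ref{average}).

\medskip
{\it Step 3: the case $(M_1)$.} For $1\le s\le t$ define
\begin{align*}
Z_{a,s}&=\max_{s\le n\le T_a}\big\|(w_a^T(S_{nl}-S_{s-1,l}))_l\big\|_{\ell^\rho},\\
Q_{s,t}&=\sup_l\|G_t^{-1/2}(S_{t-1,l}-S_{s-1,l})\|,
\end{align*}
an empty maximum being zero. For $i\le T_a$, the increment $d_i=(w_a^T\zeta_{il})_l$ has norm at most $\eta_iD_a(i)^{1/2}$. Apply (\ref{pinelis}) to these increments for $i\ge s$, multiplied by the indicator of an event in $\cF_{s-1}$. Using (\ref{local}), (\ref{sums}) and $Q_{s,t}\le C\sum_{a\in A_t}Z_{a,s}$, we obtain
\begin{equation}
\E_{s-1}Z_{a,s}^\alpha\le C,\qquad\E_{s-1}Q_{s,t}^\alpha\le C. \label{ZQ}
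\end{equation}

Consider a chain of length $k$ that occurs in (\ref{chains}), and put $t_j=\max(1,i_1,\dots,i_j)$, with $t_0=1$. Split $S_{nl}$ at the times $t_j-1$. Since $\|w_{a_k}\|_{G_{t_k}}\le C$ and $G_{t_j}\le G_{t_k}$,
$$|w_{a_k}^TS_{nl}|\le Z_{a_k,t_k}+C\sum_{j=1}^kQ_{t_{j-1},t_j}.$$
The $j$-th term of the sum vanishes unless $t_j=i_j>t_{j-1}$. It does not depend on the entries of the chain after $i_j$, and by (\ref{sums}) summing the weight over those entries contributes a bounded factor. So the first part of (\ref{maximal}) holds with
$$R_N=C\sum_c\omega(c)Z_{a(c),t(c)}^2+C\sum_{|c|\le p-2}\omega(c)\sum_{i>t(c)}D_{a(c)}(i)\,Q_{t(c),i}^2 .$$
We condition each term on $\cF_{t(c)-1}$. By (\ref{mass}) and (\ref{ZQ}), the first sum has expectation at most $C\sigma_N$. The second has the same expectation as $\sum_{|c|\le p-2}\omega(c)Y_{a(c),t(c)}$, where
$$Y_{a,s}=\E_{s-1}\sum_{i>s}D_a(i)Q_{s,i}^2 .$$
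If $\kappa=\infty$, then $Y_{a,s}\le C\sum_i\gamma_a(i)\le C$, and (\ref{maximal}) follows. Otherwise, since $\alpha\theta/2\ge1$, the conditional Jensen and H\"older inequalities and (\ref{ZQ}) give
$$Y_{a,s}^{\alpha\theta/2}\le C\,\E_{s-1}\sum_{i>s}D_a(i)Q_{s,i}^{\alpha\theta}\le C\sum_i\big(\E_{s-1}D_a(i)^{\kappa/2}\big)^{2/\kappa}.$$
The right side has $L^{\kappa/2}$ norm at most $C\sum_i\gamma_a(i)\le C$. Hence
$$\|Y_{a,s}\|_{L^u}\le C,\qquad u=\frac{\alpha\theta\kappa}4=\frac{\alpha\theta}{2(1-\theta)}.$$
The second inequality in $(M_1)$ says that $u\theta^{p-2}\ge1$. So (\ref{average}) applies and gives $\E R_N\le C\sigma_N$.

\medskip
{\it Step 4: the case $(M_2)$.} For $i\le T_a$ we have $\lmin(G_i)\le C\|w_a\|^{-2}$, so (\ref{local}) gives $D_a(i)\le C\|w_a\|^{2\delta}$. Write $d_i=d_i'+d_i''$, where $d_i'$ is $d_i1\{\|d_i\|\le1\}$ minus its conditional mean. Let $Z_a'$ and $Z_a''$ be the maximal norms, up to time $T_a$, of the two corresponding martingales.

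By (\ref{pinelis}), each moment of $Z_a'$ is bounded uniformly in $a$, while
$$\E(Z_a'')^2\le C\sum_{i\le T_a}\E\|d_i\|^\alpha\le C\,\E\sum_iD_a(i)^{\alpha/2}\le C\|w_a\|^{\delta(\alpha-2)}.$$
Lemma \ref{bases}(b), with $n=0$, shows that $\sum_a\E(Z_a'')^2\le C$. By (\ref{chains}) and (\ref{mass}) we may take
$$R_N=C\sum_c\omega(c)(Z_{a(c)}')^2+C\sigma_N\sum_a(Z_a'')^2 .$$
Now (\ref{average}), with $u=\theta^{1-p}$, gives $\E R_N\le C\sigma_N$. This proves (\ref{maximal}). $\Box$

\section{Strong Consistency}

We start with a linear model, to which Proposition \ref{slln} applies directly.

\begin{example}\label{arx}
{\rm Let $y_i=x_i^T\beta_0+\varepsilon_i$, where $x_i=(y_{i-1},z_i^T)^T$, $y_0=0$, $|\beta_{01}|<1$, and the $\varepsilon_i$ are independent $N(0,1)$. The inputs $z_i$ are nonrandom and otherwise arbitrary. Put $\Delta_i=x_ix_i^T$. Since $v^Tx_i$ is normal, $(G)$(i) holds with $\kappa=4$ and $\Gamma_i=\sqrt3\,\E\Delta_i$. Condition $(M_1)$ holds for large $\alpha$.

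Let $\bar X$ have rows $\E x_i^T$, $i\le n$, and let $u=(y_{i-1}-\E y_{i-1})_{i\le n}$. Then $v^TV_nv=\|\bar Xv+v_1u\|^2$. Both $\|u\|^2/n$ (a.s.) and its mean tend to $(1-\beta_{01}^2)^{-1}$. The projection of $u$ on the range of $\bar X$ is normal, of dimension at most $p$, with covariance bounded uniformly in $n$. Its norm is therefore $o(\sqrt n)$ a.s., by the Borel--Cantelli lemma. It follows that $v^TV_nv=(1+o(1))\,v^T(\E V_n)v$, uniformly in $v$.

Hence, if $\lmin(\E V_n)\to\infty$, then $(I)$ and $(G)$ hold. Proposition \ref{slln}(b), with $J=V_n$ and the single martingale $\sum x_i\varepsilon_i$, shows that least squares is strongly consistent. The divergence may be arbitrarily slow, although $\lmax(V_n)$ grows at least linearly.}
\end{example}

For nonlinear equations we reduce the dependence on $(\beta,\phi)$ to a countable family of martingales.

\begin{lemma}\label{net}
Assume $(Q)$, and let $\epsilon>0$. There are $\rho<\infty$ and martingale differences $\zeta_{il}$ that satisfy (\ref{family}), with $C\eta_i$ in place of $\eta_i$, and have the following property. If $j\ge1$, $L_n\le2^j$, $\beta\in B_{2^{-j}}$ and $\phi\in\Phi$, then
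$$\sum_{i\le n}\xi_i(\beta,\phi)=\sum_lc_lS_{nl}\quad\mbox{for some scalars with}\quad\sum_l|c_l|\le Cj^\epsilon .$$
\end{lemma}

{\bf Proof.} Let $\Theta$ be the product of the closed unit ball of $\bR^p$ and $\Phi$. For $x=(h,\phi)\in\Theta$ put
$$f_{ij}(x)=\xi_i(\beta_0+2^{-j}h,\phi)\,1\{L_i\le2^j\}.$$
For $k\ge0$ choose a $2^{-k}$-net $\Theta_k\subset\Theta$ with at most $C2^{k(p+d)}$ points. Let $(\zeta_{il})_l$ enumerate, over all $j\ge1$, the vectors $j^{-\epsilon}f_{ij}(x)$ with $x\in\Theta_0$, and the vectors
$$j^{-\epsilon}2^{k/2}[f_{ij}(x)-f_{ij}(x')],\qquad k\ge1,\ x\in\Theta_k,\ x'\in\Theta_{k-1},\ \|x-x'\|\le3\cdot2^{-k}.$$
For given $(j,k)$ there are at most $C4^{k(p+d)}$ of these. By $(Q)$, each satisfies $|v^T\zeta_{il}|\le Cj^{-\epsilon}2^{-k/2}\eta_i\|v\|_{\Delta_i}$. So (\ref{family}) holds when $\rho>\max\{1/\epsilon,4(p+d)\}$.

Given $x\in\Theta$, let $x_k$ be a nearest point of $\Theta_k$. The identity $f_{ij}(x)=f_{ij}(x_0)+\sum_{k\ge1}[f_{ij}(x_k)-f_{ij}(x_{k-1})]$ gives the representation, with coefficients $j^\epsilon2^{-k/2}$. $\Box$

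\medskip
We come to the main result.

\begin{theorem}\label{main}
Assume $(Q)$ and $(I)$. Let $\nu>1/2$, and let $r_n>0$ be random variables with $r_nL_n\to0$ a.s. Suppose that one of the following holds.

\medskip
$(S_1)$ Conditions $(G)$ and $(M)$ hold. For some finite random $K$, a.s.\ for all large $n$, we have $r_n=\lambda_n^{-1/2}(\log\lambda_n)^\nu$ and $J_n(\beta)\in\cJ_n(K)$ for all $\beta\in B_{r_n}$.

\medskip
$(S_2)$ Almost surely, $J_n(\beta)$ is invertible on $B_{r_n}$ for all large $n$, and
$$[\log(\lmax(V_n)+L_n)]^\nu\sup_{\beta\in B_{r_n}}\|J_n(\beta)^{-1}V_n^{1/2}\|=O(r_n).$$

\noindent Then there are random vectors $\widehat\beta_n\in\cT$ and a random integer $n_0$ such that

(a) $P({\bf q}_n(\widehat\beta_n)=0\mbox{ for all }n\ge n_0)=1$;

(b) $\|\widehat\beta_n-\beta_0\|\le r_n$, and in particular $\widehat\beta_n\to\beta_0$ a.s.
\end{theorem}

{\bf Proof.} Choose $\epsilon>0$ with $\nu-2\epsilon>1/2$. Let $j_n$ be the least $j\ge1$ with $L_n\le2^j$. For large $n$ we have $r_n\le2^{-j_n}$, so Lemma \ref{net} gives
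$$\sup_{\beta\in B_{r_n}}\Big\|J_n(\beta)^{-1}\sum_{i\le n}\xi_i(\beta,\phi_n(\beta))\Big\|\le Cj_n^\epsilon\sup_{\beta\in B_{r_n}}\sup_l\|J_n(\beta)^{-1}S_{nl}\| .$$
We apply Proposition \ref{slln} with exponent $\nu-2\epsilon$. Under $(S_1)$, eventually $L_n\le1/r_n\le\lambda_n^{1/2}$. Then $j_n=O(\log\lambda_n)$, and part (b) shows that the right side is $o(r_n)$ a.s. Under $(S_2)$, part (a) and $j_n=O(\log2L_n)$ give the same conclusion.

By $(Q)$, the continuous map
$$\beta\mapsto\beta+J_n(\beta)^{-1}{\bf q}_n(\beta)=\beta_0+J_n(\beta)^{-1}\sum_{i\le n}\xi_i(\beta,\phi_n(\beta))$$
therefore sends $B_{r_n}$ into itself for all large $n$. Brouwer's theorem gives a fixed point, which is a root of ${\bf q}_n$. The roots in $B_{r_n}\cap B_{1/L_n}$ form a random closed set. We take for $\widehat\beta_n$ a measurable selection from this set, and put $\widehat\beta_n=\beta_0$ when it is empty. $\Box$

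\begin{remark}
{\rm Theorem 5.3 of DS is a special case. Use the choices of Remark \ref{always}. Their conditions $(S)$(ii) and $(S)$(iii) give $|v^TJ_n(\beta)v|\ge\frac12c_0\lmax(V_n)^{1/2+\delta}$ for unit vectors $v$, all large $n$, and $\beta$ in a ball of positive random radius. On that ball $\|J_n(\beta)^{-1}V_n^{1/2}\|\le2c_0^{-1}\lmax(V_n)^{-\delta}$. So $(S_2)$ holds with $r_n=\lmax(V_n)^{-\delta/2}$.}
\end{remark}

We turn to GEEs. The response $y_i\in\bR^{m_i}$, $m_i\le m$, is $\cF_i$-measurable. The matrix $X_i$, with rows $x_{ij}^T$, is predictable. As in DS,
$$\E_{i-1}y_{ij}=\mu(x_{ij}^T\beta_0),\qquad{\rm Var}(y_{ij}|\cF_{i-1})=\mu'(x_{ij}^T\beta_0),$$
where $\mu'$ is positive and continuous. Let $\mu_i(\beta)$ be the vector with entries $\mu(x_{ij}^T\beta)$, and ${\bf A}_i(\beta)$ the diagonal matrix with entries $\mu'(x_{ij}^T\beta)$. The argument $\beta_0$ is omitted. Put
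$$\Delta_i=X_i^T{\bf A}_iX_i,\qquad\varepsilon_i={\bf A}_i^{-1/2}(y_i-\mu_i).$$
The estimating function is
$${\bf g}_n^*(\beta)=\sum_{i\le n}X_i^T{\bf A}_i(\beta)^{1/2}\,\cR_{i-1}(\beta,\phi_n(\beta))^{-1}{\bf A}_i(\beta)^{-1/2}(y_i-\mu_i(\beta)).$$
Here $\cR_{i-1}(\beta,\phi)$ is symmetric and $\cF_{i-1}$-measurable, and $\phi_n(\beta)\in\Phi$ is any statistic that is continuous in $\beta$. We assume

\medskip
$(E)$ \ There is a finite random $K\ge1$ such that, for all $i,j$, all $\beta,\beta'\in B_{1/L_i}$ and all $\phi,\phi'\in\Phi$,
\begin{gather*}
|\log\mu'(x_{ij}^T\beta)-\log\mu'(x_{ij}^T\beta')|\le L_i\|\beta-\beta'\|,\qquad K^{-1}I\le\cR_{i-1}(\beta,\phi)\le KI,\\
\|\cR_{i-1}(\beta,\phi)-\cR_{i-1}(\beta',\phi')\|\le K(L_i\|\beta-\beta'\|+\|\phi-\phi'\|).
\end{gather*}

For the identity link the first inequality is trivial. For the log and logit links it holds with $L_i=C+\max_{l\le i}\|X_l\|$, because $|\mu''/\mu'|\le1$. The parameter $\phi$ can be an exchangeable or autoregressive correlation, or an entire unstructured matrix, restricted so that the eigenvalue bounds hold.

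\begin{theorem}\label{gee}
Assume $(E)$, $(I)$ and $\sup_i\E_{i-1}\|\varepsilon_i\|^\alpha<\infty$ a.s.; the last condition is automatic for $\alpha=2$. Let $\nu>1/2$. The conclusions of Theorem \ref{main} hold for ${\bf g}_n^*$ in each of the following cases:

(1) $(G)$ and $(M)$ hold, $r_n=\lambda_n^{-1/2}(\log\lambda_n)^\nu$, and $r_nL_n\to0$ a.s.;

(2) $r_n=\lambda_n^{-1/2}[\log\lmax(V_n)]^\nu$, and $r_nL_n\to0$ a.s.
\end{theorem}

{\bf Proof.} Put $Y_i={\bf A}_i^{1/2}X_i$, so that $\|Y_iv\|=\|v\|_{\Delta_i}$. Define the diagonal matrices
$$P_i(\beta)={\bf A}_i(\beta)^{1/2}{\bf A}_i^{-1/2},\qquad\bar P_i(\beta)=\int_0^1P_i(\beta_0+t(\beta-\beta_0))^2\,dt,$$
and let $F_i(\beta,\phi)=P_i(\beta)\cR_{i-1}(\beta,\phi)^{-1}P_i(\beta)^{-1}$. Since $\mu_i(\beta)-\mu_i={\bf A}_i^{1/2}\bar P_i(\beta)Y_i(\beta-\beta_0)$, the decomposition in $(Q)$ holds with
$$\xi_i(\beta,\phi)=Y_i^TF_i(\beta,\phi)\varepsilon_i,\qquad J_n(\beta)=\sum_{i\le n}Y_i^TF_i(\beta,\phi_n(\beta))\bar P_i(\beta)Y_i .$$
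Let $K_i\in[1,K]$ be the least constant for which $(E)$ holds at index $i$. It is predictable, by continuity. On $B_{1/L_i}$, the matrices $P_i$ and $P_i^{-1}$ are bounded and have Lipschitz constant $CL_i$. So $(Q)$ and (\ref{eta}) hold with $\eta_i=CK_i^3\|\varepsilon_i\|$.

Uniformly in $i\le n$ and $\beta\in B_{r_n}$, both $P_i$ and $\bar P_i$ equal $I+O(r_nL_n)$. Therefore $F_i\bar P_i=\cR_{i-1}^{-1}+o(1)$, and $J_n(\beta)\in\cJ_n(2K)$ for large $n$. In case (1) this is $(S_1)$. In case (2) it gives $\|J_n(\beta)^{-1}V_n^{1/2}\|\le2K\lambda_n^{-1/2}$. Since $L_n\le\lambda_n^{1/2}$ eventually, $(S_2)$ follows. $\Box$

\medskip
The next result verifies $(G)$ when the covariates retain some randomness from one step to the next.

\begin{corollary}\label{lag}
Assume $(E)$ with bounded $L_i$. Suppose that there are bounded nonrandom matrices $\Gamma_i$ and a constant $c>0$ with $\Delta_i\le\Gamma_i$ for all $i$, and $\E_{i-2}\Delta_i\ge c\Gamma_i$ for $i\ge2$. If $\lmin(G_n)\to\infty$, then ${\bf g}_n^*$ has strongly consistent roots, with the rate of Theorem \ref{gee}(1).
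\end{corollary}

{\bf Proof.} Conditions $(G)$(i) and $(M_1)$ hold with $\kappa=\infty$ and $\alpha=2$, and $V_n\le G_n$. It remains to bound $V_n$ from below.

For symmetric $H$ put $|H|_n^2=\tr(G_n^{-1}HG_n^{-1}H)$. These Hilbert norms decrease to zero. The matrices $H_n=\sum_{i=2}^n(\Delta_i-\E_{i-2}\Delta_i)$ form a martingale with respect to $(\cF_{n-1})$, so
$$\E_{n-2}|H_n|_n^2\le|H_{n-1}|_{n-1}^2+|\Gamma_n|_n^2 .$$
The terms $|\Gamma_n|_n^2\le C\,\tr(G_n^{-1}\Gamma_nG_n^{-1})\le C\,\tr(G_{n-1}^{-1}-G_n^{-1})$ are summable. Thus $|H_n|_n$ converges a.s. The limit is zero, since $\E|H_n|_n^2\le\sum_{i\le n}|\Gamma_i|_n^2\to0$ by dominated convergence. Hence $V_n\ge(c-o(1))G_n$, which gives $(I)$ and $(G)$(ii). $\Box$

\begin{example}\label{binary}
{\rm Consider binary responses with $m_i=m$, the logit link, and $x_{ij}=(y_{i-1,j},z_{ij}^T)^T$, where the $z_{ij}$ are bounded and nonrandom. The dependence within a cluster is arbitrary. All conditional probabilities lie in some interval $[c,1-c]$ with $c>0$. So, for $v=(v_1,v_2^T)^T$,
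$$\E_{i-2}(v^Tx_{ij})^2\ge c\,[(z_{ij}^Tv_2)^2+(v_1+z_{ij}^Tv_2)^2]\ge\tfrac c3\,[v_1^2+(z_{ij}^Tv_2)^2].$$
Corollary \ref{lag} applies with the block diagonal matrix $\Gamma_i={\rm diag}(m,\sum_jz_{ij}z_{ij}^T)$. For any working correlation satisfying $(E)$ with bounded $L_i$, there are strongly consistent roots whenever
$$\lmin\Big(\sum_{i\le n}\sum_jz_{ij}z_{ij}^T\Big)\to\infty .$$
For instance, $z_{ij}=[i\log(i+1)]^{-1/2}$ makes $\lambda_n$ of order $\log\log n$ and $\lmax(V_n)$ of order $n$. Both (\ref{LW}) and the eigenvalue condition of DS fail.}
\end{example}

\section{Optimal Moment Conditions}

We show that $(M)$ cannot be weakened, even for least squares. Consider $y_i=X_i\beta_0+\varepsilon_i$ with $m_i=p+1$, $\cT=\bR^p$ and working independence. The scalar errors are independent, symmetric and of variance one, and $\varepsilon_i$ is independent of $\cF_{i-1}$. Here $\Delta_i=X_i^TX_i$, condition $(E)$ holds with $L_i=1$, and the unique root is the least squares estimator. As in the example of Lai and Wei (1982), the covariates will react to earlier errors.

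\begin{theorem}\label{sharp}
Let $p\ge2$, $2\le\alpha<\infty$ and $2\le\kappa<\infty$.

(a) If $(M_1)$ fails, there is such a model, with identically distributed errors having a finite moment of order $\alpha$, in which $(I)$ and $(G)$ hold and $\limsup_n\|\widehat\beta_n-\beta_0\|=\infty$ a.s.

(b) If $\kappa=2$, the same is true with bounded covariates and normal errors. If $\alpha=2$, it is true with bounded covariates and errors that need not be identically distributed.
\end{theorem}

{\bf Proof.} (a) Take $k=1$ if $\alpha\theta<2$. Otherwise $p\ge3$, $0<\theta<1$ and $\alpha\theta^{p-1}<2(1-\theta)$, and we take $k=p-1$. Choose $\alpha'>\alpha$ for which the relevant strict inequality still holds. Give the errors the tail $P(|\varepsilon|\ge x)=(x/x_0)^{-\alpha'}$ for $x\ge x_0$, with $x_0$ chosen to make the variance one.

For an integer $N$ put $N_1=N$, $n_j=N_1\cdots N_j$, and $N_j=\lfloor n_{j-1}^{(1-\theta)/\theta}\rfloor$ for $2\le j\le k$. Put $h_1=N^{-\theta/2}$, and $h_j=1$ for $j\ge2$. Since $2/\kappa=1-\theta$,
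\begin{equation}
h_j^2\,n_j^{-2/\kappa}\le1/N_j,\qquad1\le j\le k. \label{budget}
\end{equation}
Let $x_N=x_0N_k^{1/\alpha'}$, so that $P(|\varepsilon|\ge x_N)=1/N_k$. For $k\ge2$, $N_k$ is of order $N^{(1-\theta)/\theta^{k-1}}$. In both cases the choice of $\alpha'$ gives
\begin{equation}
h_1x_N\to\infty\quad\mbox{as }N\to\infty. \label{gain}
\end{equation}

{\it The design.} Number the coordinates $0,\dots,p-1$. The first $p$ rows of $X_i$ form a nonrandom diagonal matrix $\Lambda_i^{1/2}$, and the last row is $z_i^T$. Put $\bar\Lambda_n=\sum_{i\le n}\Lambda_i$.

The clusters come in stages $s=1,2,\dots$, each with its own value of $N$, chosen below. A stage visits, in depth-first order, a rooted tree of depth $k$ in which each node at depth $j-1$ has $N_j$ children. On entering a node $a$ at depth $j$, let $\sigma_a^2$ be one plus the current trace of $\bar\Lambda$. We then observe a cluster with
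$$z_i=0,\qquad\Lambda_i=\sigma_a^2e_je_j^T\quad(\Lambda_i=\sigma_a^2I\mbox{ at the root}).$$
Let $\varepsilon_a$ be the error attached to its row $\sigma_ae_j^T$. If $a$ has a parent $a'$, we next observe a second cluster, with
$$z_i=\chi_a(h_j\sigma_{a'}e_{j-1}+\sigma_ae_j),\qquad\Lambda_i=N_j^{-1}\sigma_{a'}^2e_{j-1}e_{j-1}^T+\sigma_a^2e_je_j^T .$$

The indicators $\chi_a$ are defined as follows. At the start of the stage, choose a node $a^*$ at depth $k-1$, uniformly and independently of everything else. Put $\chi_a=1$ for $a^*$ and its ancestors. Also put $\chi_a=1$ for the first child $a$ of $a^*$ with $|\varepsilon_a|\ge x_N$, if there is one, and call this child the active leaf. All other $\chi_a$ are zero. The design is predictable, and $P(\chi_a=1)\le1/n_j$ at depth $j\ge1$.

\medskip
{\it The hypotheses.} By (\ref{budget}), $\|(v^Tz_i)^2\|_{L^{\kappa/2}}\le2v^T\Lambda_iv$. So $(G)$(i) holds with $\Gamma_i=3\Lambda_i$. Next,
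$$z_iz_i^T\le2\chi_a(\sigma_{a'}^2e_{j-1}e_{j-1}^T+\sigma_a^2e_je_j^T).$$
Each node occurs in at most two nonzero terms of this kind, once as a child and once as a parent. Comparing with its first cluster gives $\bar\Lambda_n\le V_n\le5\bar\Lambda_n$. The root clusters ensure that $\lmin(\bar\Lambda_n)\to\infty$. Thus $(I)$ and $(G)$ hold.

\medskip
{\it The estimator.} An active leaf exists with probability $1-(1-1/N_k)^{N_k}\ge1/2$. Suppose that it does. Let $a_0,\dots,a_k$ be the path from the root to this leaf, and let $\tau$ be the time of its second cluster.

We have $(\bar\Lambda_\tau)_{jj}\le4\sigma_{a_j}^2$, because the past before $a_j$, its two clusters, and all its children together contribute at most $\sigma_{a_j}^2$ each. Hence
$$(V_\tau)_{jj}\le20\sigma_{a_j}^2\quad(0\le j\le k),\qquad(V_\tau)_{j-1,j}\ge h_j\sigma_{a_{j-1}}\sigma_{a_j}\quad(1\le j\le k).$$
The matrix $V_\tau$ is tridiagonal, and coordinates beyond $k$ are uncoupled from the others. Cramer's rule and Hadamard's inequality give
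$$|(V_\tau^{-1})_{0k}|\ge\frac{\prod_{j=1}^k(V_\tau)_{j-1,j}}{\prod_{j=0}^k(V_\tau)_{jj}}\ge\frac{20^{-p}h_1}{\sigma_{a_0}\sigma_{a_k}}.$$
So the error $\varepsilon_{a_k}$ contributes to coordinate $0$ of $\widehat\beta_\tau-\beta_0=V_\tau^{-1}\sum_{i\le\tau}X_i^T\varepsilon_i$ a term of modulus at least $20^{-p}h_1x_N/\sigma_{a_0}$. The number $\sigma_{a_0}$ is nonrandom and is fixed by the earlier stages. By (\ref{gain}), we can choose $N$ in stage $s$ so that this modulus is at least $s$.

The design depends on the errors only through their absolute values. Given $a^*$, these absolute values and the earlier stages, the signs of the errors in stage $s$ are independent and symmetric. So, with conditional probability at least $1/2$, the other terms do not reduce the modulus. Thus, given the earlier stages, $\|\widehat\beta_n-\beta_0\|\ge s$ at some time of stage $s$ with probability at least $1/4$. L\'evy's conditional Borel--Cantelli lemma proves (a).

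\medskip
(b) In both cases $k=1$. Replace each cluster by $\ell$ clusters with covariates $\ell^{-1/2}X_i$, where $\ell$ is nonrandom and so large that $\|\ell^{-1/2}X_i\|\le1$. Divide $\Gamma_i$ equally among them. Conditions $(I)$ and $(G)$ persist, since the new matrices $V_n$ and $G_n$ interpolate the old ones linearly. The role of each original error is played by $\ell^{-1/2}$ times a sum of $\ell$ new errors. These sums are independent and symmetric.

If $\kappa=2$, take standard normal errors and define $x_N$ by $P(|\varepsilon|\ge x_N)=1/N$. Then $h_1=1$, and (\ref{gain}) holds.

If $\alpha=2$, let each new error equal $\pm(\ell N)^{1/2}$ with probability $1/(2\ell N)$ each, and zero otherwise. For $N\ge2$, the normalized sum has modulus at least $x_N=N^{1/2}$ with a probability between $1/(2N)$ and $1/N$. An active leaf therefore exists with probability at least $1-e^{-1/2}$, and $h_1x_N=N^{1/\kappa}\to\infty$.

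In both cases the rest of the proof of (a) applies. $\Box$

\end{document}
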